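# Quadratic Revenue in Deterministic OCA-proof Transaction Fee Mechanisms with Discrete Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction fee mechanism (TFM) should be truthful for users (DSIC), incentive-compatible for a myopic miner (MMIC), and resistant to collusion between them. Gafni and Yaish showed that when bids and valuations are integers, these requirements allow a revenue of $k$ from $k$ transactions. They also showed that $O(k)$ is the limit when collusion resistance means side-contract-proofness. We find the limit for deterministic TFMs under the weaker notion of off-chain-agreement (OCA) proofness. A mechanism we call the *$h$-index auction* is DSIC, MMIC and OCA-proof, and earns $k(k+1)/2$. No deterministic TFM with these properties earns more than $k^2$, and no anonymous one earns more than $k(k+1)/2$. When bids are at most $H$ and blocks hold $\mathcal B\le H$ transactions, the auction with a suitable base fee maximizes both revenue and joint utility on *every* bid vector, among all anonymous deterministic TFMs with these properties.

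**Keywords:** Auctions · Transaction Fees · Collusion

## 1 Introduction

A blockchain's transaction fee mechanism (TFM) decides which transactions enter a block, what they pay, and how much of the payment reaches the miner. Roughgarden [8] asked whether a TFM can be incentive-compatible for users and for the miner, while also withstanding off-chain agreements between them. With continuous, unbounded bids and finite blocks, no non-trivial truthful TFM can [2,5].

Gafni and Yaish [4] observed that discrete bids change the picture. Their *good toy auction* (GTA) admits every positive integer bid, charges it $1$, and gives the payment to the miner. They proved that this linear revenue is optimal up to a constant among truthful side-contract-proof TFMs. That bound does not cover OCA-proofness, the notion in Roughgarden's question. We therefore ask: *how much revenue do discrete bids allow an OCA-proof TFM to collect?*

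### 1.1 Our Approach

Gafni and Yaish point to two directions for raising revenue: choosing the discrete steps, and letting the marginal burn depend on the number of allocated bids. We combine them. Throughout, mechanisms are deterministic and valuations are as discrete as bids. We call a TFM *good* if it is individually rational, burn balanced, DSIC, MMIC and OCA-proof (Section 2).

**Quadratic revenue.** The $h$-index auction finds the largest $k$ such that $k$ users bid at least $k$. It charges each of the top $k$ users $k$, and burns $k(k-1)/2$. This auction is good and earns $k(k+1)/2$ (Theorem 4.2). It uses no prior, randomness or cryptography. To our knowledge, the best previous revenue in this setting was the GTA's $k$.

**A matching impossibility.** Every good anonymous TFM earns at most $k(k+1)/2$ from $k$ allocated bids, and without anonymity the revenue is at most $k^2$ (Theorem 4.5). Neither bound assumes separability, uniform prices or integer payments. Moreover, the revenue of a good TFM never exceeds the burn by more than $k$ (Theorem 4.6). The $h$-index auction meets this bound with equality too.

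**Optimality on every bid vector.** Suppose that bids lie in $\{0,\dots,H\}$ and the block size is $\mathcal B\le H$. Among good anonymous TFMs, the $h$-index auction with base fee $H-\mathcal B$ has the highest revenue and the highest joint utility on every input (Theorem 5.1). In this regime the two objectives do not conflict, and knowing the distribution of values does not help with either.

Proofs omitted from the body appear in Appendix A.

### 1.2 Related Work

The closest work is that of Gafni and Yaish [4], whose discrete model we adopt. For DSIC and 1-side-contract-proof TFMs, they bound the revenue by $O(k)$, and by $k$ when the rules are separable. Side-contract-proofness (SCP) is due to Chung and Shi [3], who show that together with DSIC it forces zero revenue for continuous bids. Gafni and Yaish [5] separate SCP from OCA-proofness. They and Chung, Roughgarden and Shi [2] prove the continuous impossibilities mentioned above. That a deterministic OCA-proof TFM burns an amount depending only on the number of winners is shown in [2,4].

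The allocation and payment rules of our auction are those of the *staircase mechanism* of Shi, Chung and Wu [9], which was designed for approximate incentive compatibility with continuous bids. That mechanism pays the miner an amount linear in the number of winners. Our construction differs in its burning rule, which makes it a Vickrey auction [11] with a production cost. Its name comes from Hirsch's citation index [7].

Tang and Yao [10] use a minimum tick to study the burning second-price auction under proof-of-stake incentives. Ganesh, Thomas and Weinberg [6] construct *randomized* TFMs with positive revenue that are incentive-compatible and resist the grand coalition. Our upper bounds concern deterministic TFMs only.

## 2 Model

As in [4], transactions have equal size, each user has one transaction, and all actors are myopic.

### 2.1 Transaction fee mechanism

**Bid space.** Bids and valuations lie in a *grid* $G\subset\mathbb R_{\ge0}$. A grid contains $0$, has finitely many points in each bounded interval, and has consecutive points at most $1$ apart. The main examples are $\mathbb N_0=\{0,1,2,\dots\}$ and $\{0,\dots,H\}$.

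A *profile* $\mathbf b$ is a vector of bids of any finite length. We write $\mathbf b+a$ and $\mathbf b-a$ for inserting and deleting a bid $a$, and $\ell^N$ for $N$ bids equal to $\ell$. The $i$-th highest bid is $b_{(i)}$, and $z^+=\max\{z,0\}$.

**Rules.** For each profile, a TFM specifies an intended allocation $x_i(\mathbf b)\in\{0,1\}$, payments $p_i(\mathbf b)\ge0$, and a total burn $\beta(\mathbf b)\ge0$. Allocated bids are *winners*, and the rest are *losers*. The number of winners $k(\mathbf b)$ is at most the block size $\mathcal B\in\mathbb N\cup\{\infty\}$.

A TFM is *ex-post individually rational* (EPIR) if $p_i(\mathbf b)\le b_ix_i(\mathbf b)$. It is *ex-post burn balanced* (EPBB) if $\beta(\mathbf b)\le\sum_ip_i(\mathbf b)$.

### 2.2 Actors

When everyone is honest, a user's utility, the miner's revenue and the joint utility of all actors are

$$u_i(\mathbf b)=b_ix_i(\mathbf b)-p_i(\mathbf b),\qquad \mathrm{Rev}(\mathbf b)=\sum_ip_i(\mathbf b)-\beta(\mathbf b),$$

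$$W(\mathbf b)=\mathrm{Rev}(\mathbf b)+\sum_iu_i(\mathbf b)=\sum_ib_ix_i(\mathbf b)-\beta(\mathbf b).$$

All three are non-negative under EPIR and EPBB. For a designated bid $a$, we write $u_a$ and $p_a$.

### 2.3 The TFM Desiderata

Identities are pseudonyms, so a deviating miner or coalition may place real and fake bids at any positions of a profile.

**Definition 2.1 (DSIC).** For all $\mathbf b$, $i$ and $z\in G$, we have $u_i(\mathbf b)\ge b_ix_i(z,\mathbf b_{-i})-p_i(z,\mathbf b_{-i})$.

**Definition 2.2 (MMIC).** The miner cannot gain by omitting bids or adding fake ones. That is, if the bids at a set $R$ of positions of a profile $\mathbf c$ form a sub-multiset of $\mathbf b$, then $\sum_{i\in R}p_i(\mathbf c)-\beta(\mathbf c)\le\mathrm{Rev}(\mathbf b)$.

**Definition 2.3 (OCA-proof).** The miner and the users cannot raise their joint utility by submitting another profile. That is, for all profiles $\mathbf b,\mathbf c$ and every set $S$ of at most $k(\mathbf c)$ users of $\mathbf b$, we have $\sum_{i\in S}b_i-\beta(\mathbf c)\le W(\mathbf b)$.

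This is the notion of [4,5], called global SCP in [2]. A TFM is **good** if it is EPIR, EPBB, DSIC, MMIC and OCA-proof. Some of our results also assume anonymity, in the welfare sense of Ashlagi and Serizawa [1].

**Definition 2.4 (Anonymity).** A TFM is anonymous if $u_i(\mathbf b)$ depends only on $b_i$ and on the multiset of the other bids.

**Remark 2.5.** The usual symmetry assumption lets identities affect only the breaking of ties [2,9]. For DSIC mechanisms, it implies Definition 2.4 on all profiles whose bids lie below some grid point $z$. Indeed, $u_i=(b_i-q)^+$, where $q$ is what user $i$ would pay with the untied bid $z$, and $q=\infty$ if that bid would lose. So nothing is lost when bids are unbounded. When bids are at most $H$, the definition also constrains profiles containing $H$. For example, it forbids rationing among users who bid $H$ at a price below $H$.

## 3 Bounding the Revenue of OCA-proof Auctions

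Our impossibility results rest on Theorem 3.4. On a grid, DSIC determines each payment only up to one step, and the choice within that step may vary with the profile. We therefore work with utilities instead of a payment formula. The first two lemmas do not need anonymity.

**Lemma 3.1.** *In a good TFM, $\mathrm{Rev}$ and $W$ depend only on the multiset of bids, and $W$ does not decrease when bids are added or raised. Moreover:*

*(a) $\mathrm{Rev}(\mathbf b)\le\mathrm{Rev}(\mathbf b+a)\le\mathrm{Rev}(\mathbf b)+p_a(\mathbf b+a)$. Deleting all losers from a profile leaves the revenue unchanged.*

*(b) $u_a(\mathbf b+a)\ge W(\mathbf b+a)-W(\mathbf b)-1$.*

*(c) If a bid $\ell$ loses, then every winner bids at least $\ell$ and pays at least $\ell-1$.*

*Proof.* The symmetry of $\mathrm{Rev}$ and all statements in (a) are instances of Definition 2.2. By Definition 2.3, $W(\mathbf b)$ is the maximum of $\sum_{i\in S}b_i-\beta(\mathbf c)$ over all $\mathbf c,S$ with $|S|\le k(\mathbf c)$. Hence $W$ is symmetric and monotone.

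Let $W'(\mathbf b)$ be the supremum of the same expression subject to $|S|+1\le k(\mathbf c)$. Put $t(\mathbf b)=W(\mathbf b)-W'(\mathbf b)\in[0,\infty]$. Since $W(\mathbf b+z)=\max\{W(\mathbf b),z+W'(\mathbf b)\}$, we have

$$W(\mathbf b+z)-W(\mathbf b)=(z-t(\mathbf b))^+. \tag{1}$$

If $z$ wins in $\mathbf b+z$, then $W(\mathbf b+z)\le z+W'(\mathbf b)$, so $z\ge t(\mathbf b)$. If $z$ loses, then $W(\mathbf b+z)\le W(\mathbf b)$, so $z\le t(\mathbf b)$.

For (b), by (1) we may assume that $a>t(\mathbf b)$. The smallest grid point $z>t(\mathbf b)$ wins and pays at most $z\le t(\mathbf b)+1$. By DSIC, $u_a\ge a-t(\mathbf b)-1$, as required.

For (c), write the profile as $\mathbf b+a$, where $a$ is a winner. Handing the slot of $a$ to the loser shows that $W(\mathbf b)\ge W(\mathbf b+a)-a+\ell$. Since $a\ge t(\mathbf b)$, equation (1) gives $a\ge t(\mathbf b)\ge\ell$. Suppose that $a$ pays $q<\ell-1$. The grid point $z$ preceding $\ell$ satisfies $q<z<t(\mathbf b)$. A user with value $z$ in the position of $a$ loses when truthful, but gains $z-q>0$ by bidding $a$. This contradicts DSIC. ∎

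The next lemma compares the revenue on a profile with the outcome after one bid is removed.

**Lemma 3.2.** *Consider a good TFM and a bid $a$ in a profile $\mathbf y$. Let $\mathbf c$ be obtained from $\mathbf y-a$ by adding zero or more bids, all of which lose in $\mathbf c$. Let $S$ be the winners of $\mathbf c$. If $u_i(\mathbf y)\ge y_i-P$ for all $i\in S$, then*

$$\mathrm{Rev}(\mathbf y)\le|S|\,P-\beta(\mathbf c)+1.$$

*Proof.* By Lemma 3.1(b) and the monotonicity of $W$,

$$\mathrm{Rev}(\mathbf y)\le W(\mathbf y)-u_a(\mathbf y)-\sum_{i\in S}u_i(\mathbf y)\le W(\mathbf c)+1-\sum_{i\in S}(y_i-P).$$

Now substitute $W(\mathbf c)=\sum_{i\in S}y_i-\beta(\mathbf c)$. ∎

**Definition 3.3 (Expensive bids).** For $\ell\in G$, a bid $a$ of $\mathbf b$ is *$\ell$-expensive* if $u_a(\mathbf b)<a-\ell$. The *level* of $\mathbf b$ is the largest $\ell$ for which $\mathbf b$ has such a bid, if there is one.

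An $\ell$-expensive bid exceeds $\ell$. If there is no such bid, every winner pays at most $\ell$. If $\mathbf b$ has level $\ell$, then no bid is expensive at the next grid point, and so

$$u_i(\mathbf b)\ge b_i-(\ell+1)\quad\text{for all } i. \tag{2}$$

From now on, let $\Delta(j)=j(j+1)/2$.

**Theorem 3.4 (Revenue at high prices).** *Consider a good anonymous TFM on any grid. If $\mathbf b$ has an $\ell$-expensive bid and at most $j$ of its bids exceed $\ell$, then $\mathrm{Rev}(\mathbf b)\le\Delta(j)$.*

*Proof.* We use induction on $j$. The case $j=0$ is vacuous. For $j\ge1$, the induction hypothesis implies that

$$\text{every profile with at most } j-1 \text{ winners has revenue at most } \Delta(j-1). \tag{3}$$

To see this, delete the losers. In the remaining profile, either nobody pays anything, or the hypothesis applies with $\ell=0$.

Raising $\ell$ cannot increase the number of bids above it, so we may assume that $\ell$ is the level of $\mathbf b$. We flood the profile with bids of $\ell$, setting $\mathbf y^N=\mathbf b+\ell^N$ for $N\ge0$.

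Suppose that $\mathbf y^N$ has an $\ell$-expensive bid $a$. As $a>\ell$, this is one of the bids of $\mathbf b$. Lower it to $\ell$, obtaining

$$\mathbf c=\mathbf b-a+\ell^{N+1}.$$

Every bid equal to $\ell$ in $\mathbf c$ faces the multiset $\mathbf y^N-a$. If one of them won, then a user with value $a$ in its position could secure utility $a-\ell$. DSIC and anonymity would give $u_a(\mathbf y^N)\ge a-\ell$, a contradiction. So all these bids lose.

By Lemma 3.1(c), the winners $S$ of $\mathbf c$ are therefore bids of $\mathbf b-a$ that exceed $\ell$. Using (3),

$$|S|\le j-1,\qquad \mathrm{Rev}(\mathbf c)\le\Delta(j-1). \tag{4}$$

Since $\mathbf y^0=\mathbf b$ has an $\ell$-expensive bid, one of two cases holds.

*Case 1: some $\mathbf y^N$ has an $\ell$-expensive bid, but $\mathbf y^{N+1}$ has none.* Take $a$, $\mathbf c$ and $S$ for this $N$, and note that $\mathbf y^{N+1}=\mathbf c+a$. Lemma 3.1(a), followed by Lemma 3.2 with $P=\ell$, gives

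$$\mathrm{Rev}(\mathbf b)\le\mathrm{Rev}(\mathbf y^{N+1})\le|S|\,\ell-\beta(\mathbf c)+1.$$

By Lemma 3.1(c), $\mathrm{Rev}(\mathbf c)\ge|S|(\ell-1)-\beta(\mathbf c)$. Hence $\mathrm{Rev}(\mathbf b)\le\mathrm{Rev}(\mathbf c)+|S|+1$, which is at most $\Delta(j)$ by (4).

*Case 2: every $\mathbf y^N$ has an $\ell$-expensive bid.* Fix any $N$, with its $a$, $\mathbf c$ and $S$. By (2), Lemma 3.2 applies to $\mathbf b$ with $P=\ell+1$, and gives

$$\mathrm{Rev}(\mathbf b)\le|S|\,\ell-\beta(\mathbf c)+j. \tag{5}$$

We claim that the winners of $\mathbf c$ pay nearly $\ell$. Let one of them pay $q$, and lower its bid to $\ell$ to obtain $\mathbf c'$. By DSIC, its utility in $\mathbf c'$ is at least $\ell-q$. By anonymity, the same holds for every bid equal to $\ell$ in $\mathbf c'$, and there are at least $N+2$ of them. With $M=\sum_ib_i$, we get

$$(N+2)(\ell-q)\le W(\mathbf c')\le W(\mathbf c)\le M.$$

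The last inequality holds because the winners of $\mathbf c$ are bids of $\mathbf b$. Thus $\mathrm{Rev}(\mathbf c)\ge|S|\,\ell-\beta(\mathbf c)-jM/(N+2)$. Together with (4) and (5), this yields

$$\mathrm{Rev}(\mathbf b)\le\Delta(j-1)+j+\frac{jM}{N+2}.$$

Letting $N\to\infty$ completes the proof. ∎

## 4 Optimal OCA-proof TFMs via Discrete Bids

### 4.1 The $h$-index Auction

The auction has an integer base fee $r\ge0$ and an integer parameter $d\ge1$. Its price for a block of $m$ bids is $\pi_m=r+m/d$. The *basic* auction has $r=0$ and $d=1$.

**Definition 4.1 ($h$-index auction).**

**Bid space:** $\mathbb N_0$, or $\{0,\dots,H\}$ with $H\ge r$.

**Intended allocation rule:** let $h$ be the largest $m\ge0$ such that at least $m$ bids are at least $\pi_m$. Allocate the $h$ highest bids, breaking ties by position.

**Payment rule:** a block of $m$ bids is valid only if all of them are at least $\pi_m$. Each of them pays $\pi_m$.

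**Burning rule:** a block of $m$ bids burns $\beta_m=\pi_0+\dots+\pi_{m-1}=mr+\frac{m(m-1)}{2d}$.

Validity, payments and burn depend only on the block, so the protocol can enforce them without seeing the losing bids.

**Theorem 4.2.** *With integer valuations, the $h$-index auction is good and anonymous. This holds even if a deviating miner or coalition may publish any valid block. When it allocates $k$ bids, its revenue is $k(k+1)/(2d)$. If bids are at most $H$, it never allocates more than $d(H-r)$ of them.*

The price is low enough for every winner and, by integrality, at least as high as every losing bid. This gives DSIC. The marginal burn also separates winners from losers, which gives OCA-proofness. Finally, one allocated fake bid raises the payments of $k$ real winners by $k/d$ in total, but raises the burn by $r+k/d$.

**Example 4.3.** On bids $(7,5,4,3,3)$, the basic auction allocates three bids at price $3$, burns $3$, and leaves $6$ to the miner. A fake bid of $4$ would raise the real users' payments to $12$ and the burn to $6$. The miner would again keep $6$.

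**Remark 4.4.** The auction is not SCP, in agreement with the linear bound of [4]. In the basic auction, let $k-1$ users have value $k\ge2$, and let one have value $k-1$. If the last user bids $k$, it loses $1$ while the miner gains $k$. This gain comes at the expense of the other users, so it does not violate OCA-proofness.

### 4.2 Revenue Bounds

The revenue of the basic auction cannot be improved by any anonymous TFM, even on a non-uniform grid.

**Theorem 4.5.** *On any grid and with any block size, a good TFM earns at most $k^2$ when it allocates $k$ bids. If it is anonymous, it earns at most $k(k+1)/2$.*

The basic auction burns almost half of the fees. This too is unavoidable.

**Theorem 4.6.** *On any grid and with any block size, a good TFM satisfies $\mathrm{Rev}(\mathbf b)\le\beta(\mathbf b)+k(\mathbf b)$.*

The proof adds the winners one at a time, in the style of [3]. By MMIC, each raises the revenue by at most its own payment. By DSIC and OCA-proofness, these payments add up to at most the burn plus $k$. A related comparison of payments with burn appears in [5] for single-item auctions.

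The basic auction attains equality in Theorem 4.6 on every profile. Larger values of $d$ suit markets with many users and low prices. If $k$ winners each pay at most $P$, the theorem bounds the revenue by $k(P+1)/2$. On $k=dP$ bids equal to $P$, the auction with $r=0$ earns $(k+1)P/2$.

**Remark 4.7 (Step size).** By rescaling, a grid with steps of at most $\tau$ allows revenue at most $\tau k^2$. A good TFM for real-valued bids remains good when restricted to $\tau\mathbb N_0$ together with the bids of any one profile. Letting $\tau\to0$ shows that every deterministic good TFM for real-valued bids has zero revenue, even with unlimited blocks.

## 5 Optimal Finite-block TFMs via Bounded Bids

With unlimited blocks, no good TFM has the best revenue on all profiles. A TFM that earns $2$ on $(1,1)$, as the GTA does, can serve two users without burning. By OCA-proofness it burns nothing on $(2,2)$, so by Theorem 4.6 it earns at most $2$ there. The basic auction earns $3$.

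When blockspace is scarce relative to the range of bids, this conflict disappears.

**Theorem 5.1.** *Let $G=\{0,\dots,H\}$ and $1\le\mathcal B\le H$. Let $\mathrm{Rev}^*$ and $W^*$ be the revenue and joint utility of the $h$-index auction with $d=1$ and $r=H-\mathcal B$, which respects block size $\mathcal B$. Every good anonymous TFM with block size $\mathcal B$ satisfies, for every profile $\mathbf b$,*

$$\mathrm{Rev}(\mathbf b)\le\mathrm{Rev}^*(\mathbf b)\qquad\text{and}\qquad W(\mathbf b)\le W^*(\mathbf b).$$

*Moreover, whenever it allocates $k$ bids, it burns at least $kr+k(k-1)/2$.*

*Proof.* We first examine overfull profiles of equal bids. For $a\in G$, let $s(a)=k(a^{\mathcal B+1})$ and $\Pi(a)=W(a^{\mathcal B+1})$. Some bid in $a^{\mathcal B+1}$ loses, so by anonymity all users have utility $0$. Thus $\Pi(a)$ is the revenue on this profile, and Theorem 4.5 gives

$$\Pi(a)\le\Delta(s(a)). \tag{6}$$

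By OCA-proofness, for every profile $\mathbf c$ and every $a\in G$,

$$k(\mathbf c)\,a-\beta(\mathbf c)\le\Pi(a). \tag{7}$$

Applying (7) at $a+1$ with $\mathbf c=a^{\mathcal B+1}$ gives $\Pi(a+1)\ge\Pi(a)+s(a)$ for $a<H$. We claim that

$$\Pi(r+m)\le\Delta(m)\qquad\text{for } 0\le m\le\mathcal B. \tag{8}$$

For $m=\mathcal B$, this follows from (6). Suppose that it fails for some $m<\mathcal B$. Then (6) forces $s(r+m)\ge m+1$, so

$$\Pi(r+m+1)>\Delta(m)+m+1=\Delta(m+1).$$

The failure thus propagates up to $m=\mathcal B$, a contradiction.

*(Burn and joint utility).* Let $k=k(\mathbf b)$. By (7) at $a=r+k$, and by (8),

$$\beta(\mathbf b)\ge k(r+k)-\Delta(k)=kr+\frac{k(k-1)}2=\beta_k.$$

Hence $W(\mathbf b)\le\sum_{i\le k}b_{(i)}-\beta_k$. The $h$-index auction allocates $k$ bids with burn $\beta_k$ on the profile $H^k$. As it is OCA-proof, $\sum_{i\le k}b_{(i)}-\beta_k\le W^*(\mathbf b)$.

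*(Revenue).* Let $h$ be the number of bids that the $h$-index auction allocates on $\mathbf b$, so $\mathrm{Rev}^*(\mathbf b)=\Delta(h)$. Put $\ell=r+h$. By the maximality of $h$, at most $h$ bids exceed $\ell$.

If $\mathbf b$ has an $\ell$-expensive bid under the given TFM, then Theorem 3.4 gives $\mathrm{Rev}(\mathbf b)\le\Delta(h)$. Otherwise every winner pays at most $\ell$. Then, by (7) and (8),

$$\mathrm{Rev}(\mathbf b)\le k(\mathbf b)\,\ell-\beta(\mathbf b)\le\Pi(r+h)\le\Delta(h).\qquad∎$$

In particular, $\mathcal B$ slots can serve only the top $\mathcal B$ price levels: the joint utility is zero unless some bid exceeds $H-\mathcal B$. Letting $H$ grow gives a discrete counterpart of the deterministic impossibility in [2].

**Corollary 5.2.** *A good anonymous TFM on $\mathbb N_0$ with a finite block size never allocates a bid.*

*Proof.* Fix $\mathbf b$. For all large $H$, restrict the TFM to $\{0,\dots,H\}$, where it remains good and anonymous. Theorem 5.1 gives $\beta(\mathbf b)\ge k(\mathbf b)(H-\mathcal B)$. Hence $k(\mathbf b)=0$. ∎

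## 6 Discussion

**Choosing the step.** With step $\tau$, the basic auction earns $\tau k(k+1)/2$. A revenue of $R$ from $k$ sufficiently high bids thus needs a step of about $2R/k^2$, whereas under SCP it needs $\Omega(R/k)$ [4]. For a block of $1000$ transactions, a step of $0.1\%$ of the clearing price lets the miner keep half of the fees. As in [4], the exact incentive guarantees require valuations to lie on the grid.

**Large blocks.** Theorem 5.1 does not cover $\mathcal B>H$. When $H$ divides $\mathcal B$, Theorems 4.2 and 4.6 place the largest possible revenue of a block between $(\mathcal B+1)H/2$ and $\mathcal B(H+1)/2$. We do not know the exact value in general.

**Anonymity and randomization.** Without anonymity, a factor of less than $2$ separates our bounds in Theorem 4.5. Randomized TFMs can earn positive revenue even for continuous bids [6]. It would be interesting to know whether any analogue of Theorem 5.1 holds for them.

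## References

1. Ashlagi, I., Serizawa, S.: Characterizing Vickrey allocation rule by anonymity. Social Choice and Welfare 38 (2012)
2. Chung, H., Roughgarden, T., Shi, E.: Collusion-resilience in transaction fee mechanism design. In: EC (2024). arXiv:2402.09321
3. Chung, H., Shi, E.: Foundations of transaction fee mechanism design. In: SODA (2023). arXiv:2111.03151
4. Gafni, Y., Yaish, A.: Discrete & Bayesian transaction fee mechanisms. arXiv:2210.07793
5. Gafni, Y., Yaish, A.: Barriers to collusion-resistant transaction fee mechanisms. In: EC (2024). arXiv:2402.08564
6. Ganesh, A., Thomas, C., Weinberg, S.M.: Characterizing off-chain influence proof transaction fee mechanisms. arXiv:2512.02354 (2025)
7. Hirsch, J.E.: An index to quantify an individual's scientific research output. PNAS 102(46) (2005)
8. Roughgarden, T.: Transaction fee mechanism design. In: EC (2021). arXiv:2106.01340
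9. Shi, E., Chung, H., Wu, K.: What can cryptography do for decentralized mechanism design? In: ITCS (2023). arXiv:2209.14462
10. Tang, W., Yao, D.D.: Transaction fee mechanism for Proof-of-Stake protocol. arXiv:2308.13881 (2023)
11. Vickrey, W.: Counterspeculation, auctions, and competitive sealed tenders. Journal of Finance 16(1) (1961)

## A Proofs

**Proof of Theorem 4.2.** Every winner bids at least $\pi_h$. By the maximality of $h$, every losing bid $z$ satisfies $z<\pi_{h+1}$, that is, $dz<dr+h+1$. Both sides are integers, so

$$\text{every loser bids at most } \pi_h. \tag{9}$$

*(EPIR, EPBB, revenue and block size).* EPIR is immediate. With $k$ winners, the revenue is $k\pi_k-\beta_k=k(k+1)/(2d)\ge0$, which also gives EPBB. If bids are at most $H$, a valid block of $m\ge1$ bids has $\pi_m\le H$, so $m\le d(H-r)$.

*(DSIC and anonymity).* Fix the bids of all users other than $i$. Let $g$ be the largest $m\ge1$ such that at least $m-1$ of these bids are at least $\pi_m$. Whatever $i$ bids, we have $h\le g$.

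Suppose that $i$ wins and $h<g$. Then at least $h$ other bids are at least $\pi_g>\pi_h$. One of them loses, contradicting (9). So whenever $i$ wins, it pays $\pi_g$.

Conversely, if $b_i>\pi_g$, then at least $g$ bids are at least $\pi_g$. Thus $h=g$, and $i$ wins by (9). Truthful bidding therefore yields $(b_i-\pi_g)^+$, and no bid yields more. This utility depends only on $b_i$ and the multiset of the other bids.

*(MMIC).* Consider a valid block with $j$ real bids and $f$ fake ones. The real bids are at least $\pi_{j+f}\ge\pi_j$, so $j\le h$. The miner's utility is

$$j\pi_{j+f}-\beta_{j+f}=\frac{j(j+1)}{2d}-\frac{f(f-1)}{2d}-fr\le\frac{h(h+1)}{2d}.$$

*(OCA-proofness).* A block containing $j$ real transactions burns at least $\beta_j$. Its joint utility is therefore at most $\sum_{i=1}^j\bigl(b_{(i)}-\pi_{i-1}\bigr)$. The terms with $i\le h$ are positive, since $b_{(i)}\ge\pi_h$. The terms with $i>h$ are non-positive by (9). The sum is maximized at $j=h$, where it equals the joint utility of the intended outcome. ∎

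**Proof of Theorem 4.5.** Let $\mathbf w$ consist of the $k$ winners of $\mathbf b$. By Lemma 3.1(a), $\mathrm{Rev}(\mathbf b)=\mathrm{Rev}(\mathbf w)$. If $\mathbf w$ has no $0$-expensive bid, then nobody pays and the revenue is $0$. This covers $k=0$. Otherwise, for an anonymous TFM, Theorem 3.4 with $\ell=0$ gives $\mathrm{Rev}(\mathbf w)\le\Delta(k)$.

For a general TFM, we use induction on $k$. Let $\ell$ be the level of $\mathbf w$, let $a$ be an $\ell$-expensive bid, and obtain $\mathbf c$ by lowering $a$ to $\ell$. The lowered bid loses, since otherwise DSIC would give $u_a(\mathbf w)\ge a-\ell$. So the set $S$ of winners of $\mathbf c$ has size at most $k-1$.

By (2), Lemma 3.2 applies with $P=\ell+1$. Combining it with Lemma 3.1(c) and the induction hypothesis,

$$\mathrm{Rev}(\mathbf w)\le|S|(\ell+1)-\beta(\mathbf c)+1\le\mathrm{Rev}(\mathbf c)+2|S|+1\le(k-1)^2+2k-1=k^2.\qquad∎$$

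**Proof of Theorem 4.6.** Let $w_1,\dots,w_k$ be the winners of $\mathbf b$, and let $\mathbf w^i=(w_1,\dots,w_i)$. The empty profile $\mathbf w^0$ has zero revenue and zero joint utility. By Lemma 3.1(a) and (b),

$$\mathrm{Rev}(\mathbf w^i)-\mathrm{Rev}(\mathbf w^{i-1})\le p_i(\mathbf w^i)\le w_i-u_i(\mathbf w^i)\le w_i+1-\bigl(W(\mathbf w^i)-W(\mathbf w^{i-1})\bigr).$$

Summing over $i$ gives

$$\mathrm{Rev}(\mathbf b)=\mathrm{Rev}(\mathbf w^k)\le\sum_iw_i+k-W(\mathbf w^k).$$

The users of $\mathbf w^k$ and the miner can jointly submit $\mathbf b$, so OCA-proofness gives $W(\mathbf w^k)\ge\sum_iw_i-\beta(\mathbf b)$. Hence $\mathrm{Rev}(\mathbf b)\le\beta(\mathbf b)+k$. ∎
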